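\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\begin{document}

\title{Flocking Without Rigidity for Generic Formations of Equal-Speed Nonholonomic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which generic distance constraints force planar agents with a common, possibly time-varying speed to flock, i.e., to translate as one body. From a generic configuration, this happens if and only if the connected constraint graph has no bridge and no three edges in series. The least number of constraints for $n\geq4$ agents is $\lceil 6n/5\rceil$, compared with $2n-3$ for a rigid formation. Our main result characterizes the graphs that force flocking from every configuration, for all generic edge lengths. Exactly two further obstructions appear, and every 3-edge-connected graph qualifies. In three dimensions, the least number of constraints for $n\geq6$ generically placed agents lies between $2n-2$ and $2n+3$. Finally, we give a control law for unicycles that know the speed of a maneuvering leader and measure relative positions and range rates. It achieves local exponential flocking of any generic bridgeless formation without heading measurements.
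\end{abstract}

\section{Introduction}

A team of vehicles flocks when all its members have the same velocity, so that their formation translates without turning or deforming. In distance-based formation control, the team is held together by regulating the distances along the edges of a graph. The graph is normally chosen to be rigid, which takes $2n-3$ edges for $n$ agents in the plane \cite{Anderson,Krick,Laman}. The common velocity is then obtained by a separate mechanism.

Khaledyan, Liu, and de Queiroz \cite{Khaledyan} carried out this program for unicycles. Their flocking and target interception laws use a minimally rigid graph for the shape and a distributed observer for the velocity vector. The observer needs communication, together with relative headings or a compass. The speed, unlike the velocity, is the same number in every coordinate frame, and for cruising vehicles it is often fixed in advance. This suggests a basic question: once the speeds agree, which distance constraints force the velocities to agree?

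Equal-speed vehicles have been studied extensively. In \cite{Justh,Sepulchre}, steering laws based on relative headings produce parallel and circular motion. In \cite{Tabuada,Sun}, differential-algebraic tests decide whether given kinematic and formation constraints admit a motion, with explicit solutions for two vehicles in \cite{Sun}. Other results change the measurements or the constraints. In \cite{Zhao}, a shape is stabilized on any connected graph by agents that measure displacements and exchange scalars. In \cite{Song}, bearings give local practical tracking without communication. In \cite{He}, rigidity constraints are placed on the velocities. None of these works identifies the graphs for which distance keeping implies flocking.

The closest mathematical results come from integrable systems. Two equal-speed points at constant distance either have the same velocity or are in \emph{bicycle correspondence} \cite{Bor}. Adler \cite{Adler} found a Lax representation for a closed polygon moving in this way, which is related to the periodic dressing chain \cite{Veselov}. These results describe the motions of a pair or a cycle. Our question requires deciding when all the cycles of an arbitrary graph can move at once.

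In this paper, we answer the question in the plane for generic formations. We first characterize the graphs that force flocking from a generic configuration and show that $\lceil6n/5\rceil$ edges are necessary and sufficient for $n\geq4$ (Theorem \ref{thm:local}). Such graphs can be very flexible, so their edge lengths are shared by a continuum of configurations, including special ones that may move without flocking. The main contribution is a combinatorial characterization of the graphs for which, with generic lengths, no such configuration exists (Theorem \ref{thm:global}). Its proof shows that all cycles of a non-flocking motion solve polynomial Pell equations with a common coefficient, and then counts parameters. On these graphs, any controller that regulates the distances and equalizes the speeds, with bounded velocities and accelerations, also achieves flocking. We then determine the edge count in space up to an additive constant, and give a local control law for bridgeless graphs.

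\section{Background Material}

Let $G=(V,E)$ be a connected simple graph with $n\geq2$ nodes and $m$ arbitrarily oriented edges. For $F\subseteq E$ and $X\subseteq V$, $V(F)$ is the set of ends of $F$, and $F[X]$ is the set of edges of $F$ with both ends in $X$. The \emph{cycle rank} of $F$ is the number of its edges outside a spanning forest of $F$.

Partition $V$ into at least two parts, each inducing a connected subgraph. Contracting the parts gives a loopless multigraph $H$, called a \emph{quotient} of $G$. Its edges are identified with the set $Q\subseteq E$ of \emph{crossing edges}. Parallel edges are kept, so $K_2$ is a quotient exactly when $G$ has a bridge. In a bridgeless graph, two edges are \emph{in series} if they coincide or form a cut. This is an equivalence relation, and $K_3$ is a quotient exactly when some class has at least three edges. We write $K_4^-$ for $K_4$ with one edge deleted.

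We identify $\mathbb R^2$ with $\mathbb C$, write $\iota=\sqrt{-1}$, and set $\langle a,b\rangle=\mathrm{Re}(\bar ab)$. A framework is a pair $(G,p)$ with $p\in\mathbb C^n$. For $e=(i,j)$, let $p_e=p_j-p_i$. The edge function and the rigidity matrix are
\begin{equation}
\phi(p)=\big(|p_e|^2\big)_{e\in E},\qquad R(p)y=\big(\langle p_e,y_e\rangle\big)_{e\in E}.
\end{equation}
We call $p$ \emph{generic} if its real coordinates are algebraically independent over $\mathbb Q$, as holds for almost every $p$. Let $\rho(F)$ be the rank of the rows $F$ of $R(p)$ at a generic $p$. The set $F$ is \emph{independent} if $\rho(F)=|F|$, and a \emph{basis} is a maximal independent set.

\begin{theorem}[\cite{Laman}]\label{thm:laman}
A set $F$ is independent if and only if $|F'|\leq2|V(F')|-3$ for every nonempty $F'\subseteq F$.
\end{theorem}

A minimal dependent set $D$ therefore has $2|V(D)|-2$ edges, rank $2|V(D)|-3$, and cycle rank at least $|V(D)|-1$. Hence sets of cycle rank at most two are independent, and sets of cycle rank three are independent unless they contain $K_4$.

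\begin{theorem}[\cite{NashWilliams}]\label{thm:nw}
A multigraph is a union of two forests if and only if every set of $k\geq1$ nodes spans at most $2k-2$ edges.
\end{theorem}

The next lemma collects standard facts. Recall that a derivation of $\mathbb R$ can be prescribed freely on algebraically independent numbers. If it vanishes on a subfield, it vanishes on every number algebraic over that subfield.

\begin{lemma}\label{lem:generic}
(i) If $p$ is generic and $F$ is independent, the numbers $|p_e|^2$, $e\in F$, are algebraically independent.

(ii) If the numbers $|q_e|^2$, $e\in F$, are algebraically independent, the rows $F$ of $R(q)$ are linearly independent. If $F$ is also a basis, then $\phi(q)=\phi(p)$ for some generic $p$.
\end{lemma}

\begin{proof}
(i) A rational polynomial relation at $p$ would hold at all configurations, but the image of $p\mapsto(|p_e|^2)_{e\in F}$ has an interior point.

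(ii) For $f\in F$, take a derivation $\partial$ that sends $|q_f|^2$ to one and the other squared lengths in $F$ to zero. On $F$, the vector $2R(q)\partial q$ is the $f$th unit vector, which proves independence. If $F$ is a basis, the rows $F$ span the row space of $R$ near $q$. Complete the squared lengths on $F$ to a chart at $q$ with $2n-|F|$ Cartesian coordinates. Varying these coordinates leaves $\phi$ unchanged. Choosing all $2n$ chart values algebraically independent gives $p$.
\end{proof}

In particular, if $\phi(q)=\phi(p)$ with $p$ generic, the rows $F$ of $R(q)$ have rank $\rho(F)$ for every $F\subseteq E$.

\section{System Model}

Agent $i$ has position $p_i$, heading $\theta_i$, and unicycle kinematics
\begin{equation}\label{model}
\dot p_i=v_iu_i,\qquad u_i=e^{\iota\theta_i},\qquad \dot\theta_i=\omega_i,
\end{equation}
with inputs $v_i$ and $\omega_i$. An \emph{equal-speed motion} is a $C^1$ curve $p(t)$, defined on an interval, along which $\phi(p)$ is constant and
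\begin{equation}
|\dot p_1(t)|=\dots=|\dot p_n(t)|.
\end{equation}
The common speed may vary and may vanish. The motion is \emph{flocking} if $\dot p_1=\dots=\dot p_n$ at all times. All planar non-flocking motions constructed below are smooth and have unit speed, so they are trajectories of (\ref{model}).

\section{Problem Statement}

We study two properties of a framework $(G,p)$.

\textit{Flock Rigidity:} Every equal-speed motion that passes through $p$ is flocking.

\textit{Global Flock Rigidity:} Every equal-speed motion $q(t)$ with $\phi(q(t))=\phi(p)$ is flocking.

Neither property assumes anything about the initial headings. The second assumes only the edge lengths, which are all that a distance controller regulates. Our objective is to decide both properties from $G$ when $p$ is generic.

\section{Flock Rigidity}

A \emph{unit flex} at $p$ is a vector $u$ with $|u_i|=1$ for all $i$ and $R(p)u=0$. It is \emph{trivial} if all $u_i$ are equal. An edge is \emph{active} if its ends have different velocities. For a nontrivial unit flex, contracting the inactive edges gives the \emph{active quotient}, whose crossing edges are exactly the active ones.

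For unit $u_a,u_b$ we have $2\langle r,u_b-u_a\rangle=(u_b-u_a)(\bar r-r\bar u_a\bar u_b)$. So an edge with vector $r\neq0$ keeps its length if and only if $u_a=u_b$ or
\begin{equation}\label{reflect}
u_au_b=r/\bar r .
\end{equation}

\begin{lemma}\label{lem:flex}
In any dimension, a generic framework with only trivial unit flexes is flock rigid.
\end{lemma}

\begin{proof}
By the Tarski--Seidenberg theorem, having only trivial unit flexes is decided by the signs of finitely many nonzero rational polynomials in $p$. None vanishes at a generic $p$, so the property holds near $p$ and near its translates. Along an equal-speed motion, the times at which the configuration is a translate of $p$ therefore form a set that is both open and closed.
\end{proof}

\begin{theorem}\label{thm:local}
A generic planar framework $(G,p)$ is flock rigid if and only if neither $K_2$ nor $K_3$ is a quotient of $G$. For $n\geq4$, the least number of edges of such a graph is $\lceil6n/5\rceil$.
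\end{theorem}

\begin{proof}
Suppose $K_2$ is a quotient, and let $d$ be the unit direction of its edge. Give the two parts the velocities $\pm\iota d$. Suppose instead that $K_3$ is a quotient with unit edge directions $d_1,d_2,d_3$. Give the part opposite to edge $j$ the velocity $d_1d_2d_3/d_j^2$. In both cases (\ref{reflect}) holds on all crossing edges, so we obtain a smooth field of unit flexes near $p$. It is nontrivial because no two edges are parallel. Its integral curve through $p$ is not flocking.

Conversely, suppose neither quotient exists and $p$ has a nontrivial unit flex. The active quotient is bridgeless and is not a cycle of length three or more. Hence it is a pair of parallel edges or has more edges than nodes. In either case there are integers $w_e$, not all zero, whose sum over the edges at each node vanishes. Then (\ref{reflect}) gives
\[
\prod_{e\in Q}(p_e/\bar p_e)^{w_e}=1 .
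\]
This contradicts unique factorization, since the $p_e$ and $\bar p_e$ are pairwise nonproportional linear forms in the algebraically independent numbers $p_i,\bar p_i$. Lemma \ref{lem:flex} gives flock rigidity.

For the count, let $G$ be bridgeless with series classes of size at most two. Contract one edge in each class of size two. The result has $n'$ nodes and $m'$ edges, with $m'-n'=m-n$ and $m\leq2m'$. It has no cut with fewer than three edges. If $n'=1$, it has at least two loops because $G$ is not a cycle. Thus all degrees are at least three, so $m'\leq3(m'-n')$. This gives $m\leq6(m-n)$, i.e., $m\geq6n/5$.

For equality, let $j=\lceil n/5\rceil$. Take a 3-edge-connected cubic graph on $2j$ nodes (three parallel edges if $j=1$) and subdivide $n-2j$ of its $3j$ edges once each. The result is simple and bridgeless, has $n+j$ edges, and has series classes of size at most two.
\end{proof}

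\section{Global Flock Rigidity}

Let $H$ be a connected, bridgeless, loopless multigraph with at least two nodes. A \emph{reflecting motion} of $H$ consists of continuous unit vectors $u_a(t)$ at the nodes and $C^1$ vectors $r_e(t)$ on the edges such that, on an interval,
\begin{equation}\label{refmotion}
\dot r_e=u_b-u_a\neq0,\qquad |r_e|^2=x_e
\end{equation}
for each $e=(a,b)$, with $x_e$ constant. Reversing an edge changes the sign of $r_e$. The \emph{offset} of an oriented cycle $C$ is the constant $o_C=\sum_{e\in C}r_e$. It need not vanish, because consecutive crossing edges may end at different agents of the same part.

We need three lemmas. The first attaches one polynomial $\Delta$ to all cycles of $H$.

\begin{lemma}\label{lem:pell}
Consider a reflecting motion with pairwise distinct $x_e$. There is a monic $\Delta\in\mathbb C[\lambda]$ of odd degree $2g+1$, with $\Delta\neq\lambda$, such that every cycle $C$ has polynomials $A_C$ and $B_C\neq0$ satisfying $A_C(0)=1$ and
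\begin{gather}
A_C^2-\Delta B_C^2=\Pi_C:=\prod_{e\in C}(1-\lambda x_e),\label{pell}\\
2\deg A_C\leq|C|,\qquad 2\deg B_C+2g+1\leq|C|.\label{degrees}
\end{gather}
The coefficient of $\lambda$ in $\Delta B_C^2$ is $|o_C|^2$, and $o_C=0$ implies $B_C(0)=0$.
\end{lemma}

\begin{proof}
Let $k$ be an indeterminate, let $\lambda=k^2$, and define
\[
[w]=\begin{bmatrix}0&w\\ \bar w&0\end{bmatrix},\quad U_a=[u_a],\quad T_e=I+k[r_e].
\]
Equation (\ref{reflect}) says that $U_b[r_e]=[r_e]U_a$. Together with (\ref{refmotion}), this yields
\begin{equation}\label{lax}
\dot T_e=k(U_bT_e-T_eU_a),\qquad \det T_e=1-\lambda x_e .
\end{equation}
Let $\mathcal Z_a$ be the set of traceless $2\times2$ matrix polynomials $Z$ in $k$, with $C^1$ coefficients, that satisfy
\begin{equation}\label{killing}
\dot Z=k(U_aZ-ZU_a)
\end{equation}
and whose even coefficients are diagonal and odd coefficients are off-diagonal. This set is a $\mathbb C[\lambda]$-module. For $Z\in\mathcal Z_a$, the polynomial $-\det Z=\frac12\mathrm{tr}Z^2$ is even in $k$ and constant in time.

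By (\ref{killing}), the leading coefficient of a nonzero $Z$ commutes with $U_a$, so it equals $c(t)U_a$. The degree of $Z$ is thus odd. Moreover, $c$ is constant, since $c^2$ is a coefficient of $-\det Z$.

For a cycle $C$ through $a$, let $M$ be the product of the $T_e$ around $C$, starting at $a$ and ordered from right to left. By (\ref{lax}), $M$ satisfies (\ref{killing}). Hence $A_C=\frac12\mathrm{tr}M$ is a constant polynomial in $\lambda$, independent of the starting node. Also $Z_C=M-A_CI\in\mathcal Z_a$ and
\[
-\det Z_C=A_C^2-\Pi_C .
\]
This is nonzero because $\Pi_C$ has simple roots. Every node lies on a cycle, so $\mathcal Z_a\neq0$.

Let $Z_a\in\mathcal Z_a$ be a nonzero element of least degree, scaled to have leading coefficient $U_a$. Cancelling leading terms shows that every element of $\mathcal Z_a$ is a $\mathbb C[\lambda]$-multiple of $Z_a$. Put $\Delta_a=-\det Z_a$, which is monic and whose degree in $\lambda$ is the degree of $Z_a$ in $k$. Writing $Z_C=B_CZ_a$ gives (\ref{pell}) and (\ref{degrees}) with $\Delta_a$ in place of $\Delta$. Since $Z_C=k[o_C]+O(k^2)$, the coefficient of $\lambda$ in $-\det Z_C$ is $|o_C|^2$. If $o_C=0$, then $Z_C/\lambda\in\mathcal Z_a$, so $B_C(0)=0$.

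Next we show that $\Delta_a=\Delta_b$ for each edge $e=(a,b)$. By (\ref{lax}) for $e$ and its reverse, $T_eZ_a(I-k[r_e])\in\mathcal Z_b$. Taking determinants, and then exchanging $a$ and $b$, we get
\[
(1-\lambda x_e)^2\Delta_a=f_1^2\Delta_b,\qquad (1-\lambda x_e)^2\Delta_b=f_2^2\Delta_a
\]
for polynomials $f_1,f_2$. Thus $f_1f_2=\pm(1-\lambda x_e)^2$. Either $\Delta_a=\Delta_b$, or $(1-\lambda x_e)^2$ divides one of them. In the second case it divides $A_C^2-\Pi_C$ for a cycle $C$ containing $e$. Then $A_C(1/x_e)=0$ and $\Pi_C$ has a double root, which is false.

Finally, $\Delta=\lambda$ would give $Z_a=kU_a$ for all $a$. By (\ref{killing}), all $u_a$ would be constant. Each $r_e$ would then move along a line, contradicting (\ref{refmotion}).
\end{proof}

The second lemma shows that two cycles with independent lengths use up all the freedom in $\Delta$.

\begin{lemma}\label{lem:count}
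In the setting of Lemma \ref{lem:pell}, let $C_1\neq C_2$ be cycles such that the $x_e$, $e\in C_1\cup C_2$, are algebraically independent. Let $\mathbb L\subset\mathbb C$ be the algebraic closure of the field they generate. Then:

(i) $|o_{C_1}|^2$ and $|o_{C_2}|^2$ are nonzero elements of $\mathbb L$;

(ii) for every cycle $C$ and every $f\in C$, the number $x_f$ is algebraic over $\mathbb L(x_e:e\in C\setminus\{f\})$.
\end{lemma}

\begin{proof}
Let $\epsilon_C=1$ if $B_C(0)=0$, and $\epsilon_C=0$ otherwise. We first prove an interpolation property. Let $S\subseteq C$ have at most $g+\epsilon_C$ edges. Let $\mathbb K\subseteq\mathbb C$ be an algebraically closed field containing the coefficients of $\Delta$ and the $x_e$, $e\in C\setminus S$. We claim that $A_C,B_C\in\mathbb K[\lambda]$, so that $\mathbb K$ contains $x_e$ for all $e\in C$ by (\ref{pell}).

A common root of $A_C$ and $B_C$ would be a double root of $\Pi_C$, so they are coprime. At $\lambda_e=1/x_e$, $e\in C\setminus S$, we therefore have $B_C(\lambda_e)\neq0$. The ratio $\mu_e=A_C(\lambda_e)/B_C(\lambda_e)$ satisfies $\mu_e^2=\Delta(\lambda_e)$, so $\mu_e\in\mathbb K$. Consider the linear system
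\[
A(0)=1,\quad \epsilon_CB(0)=0,\quad A(\lambda_e)=\mu_eB(\lambda_e)\ \ (e\in C\setminus S)
\]
for polynomials with $\deg A\leq\deg A_C$ and $\deg B\leq\deg B_C$. For any solution, $AB_C-A_CB$ has at least $|C|-g$ roots, while its degree is at most $|C|-g-1$ by (\ref{degrees}). It thus vanishes, and coprimality gives $(A,B)=(A_C,B_C)$. The unique solution of a linear system over $\mathbb K$ lies in $\mathbb K$, which proves the claim.

By (\ref{degrees}), every cycle has at least $2g+1$ edges. The symmetric difference of $C_1$ and $C_2$ contains a cycle, so we may assume $|C_2\setminus C_1|\geq g+1$. Choose $S_1\subseteq C_1$ and $S_2\subseteq C_2\setminus C_1$ with $|S_j|=g+\epsilon_{C_j}$. Let $\mathbb K$ be the algebraic closure of the field generated by the coefficients of $\Delta$ and the $x_e$ with $e\in(C_1\cup C_2)\setminus(S_1\cup S_2)$. Applying the claim to $C_1$ and then to $C_2$ gives $\mathbb L\subseteq\mathbb K$. Comparing transcendence degrees, we obtain
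\begin{equation}\label{trdeg}
2g+\epsilon_{C_1}+\epsilon_{C_2}\leq
\begin{cases}2g+1,&\Delta(0)\neq0,\\ 2g,&\Delta(0)=0.\end{cases}
\end{equation}
Setting $\lambda=0$ in (\ref{pell}) gives $\Delta(0)B_C(0)^2=0$. So $\Delta(0)\neq0$ would force $\epsilon_{C_1}=\epsilon_{C_2}=1$, contradicting (\ref{trdeg}). Hence $\Delta(0)=0$ and $\epsilon_{C_1}=\epsilon_{C_2}=0$. Equality holds in (\ref{trdeg}), so $\mathbb K=\mathbb L$. Now (i) follows from Lemma \ref{lem:pell}. Since $\Delta\neq\lambda$, we have $g\geq1$, and the claim with $S=\{f\}$ gives (ii).
\end{proof}

The third lemma shows that two cycles with independent lengths can indeed move together.

\begin{lemma}\label{lem:elastica}
Each of $K_4^-$ and $K_{2,3}$ has a smooth reflecting motion with algebraically independent $x_e$.
\end{lemma}

\begin{proof}
For $\alpha>\beta>0$, let $\vartheta$ be the odd solution of the pendulum equation $\dot\vartheta=\sqrt{\alpha+\beta\cos\vartheta}$. Give node $a$ the heading $\theta_a(t)=\vartheta(t+t_a)$. For an edge $(a,b)$ with small $\tau=t_b-t_a>0$, put $\chi=(\theta_a+\theta_b)/2$ and $\delta=(\theta_b-\theta_a)/2$. Then
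\[
\ddot\chi=-\tfrac\beta2\sin\chi\cos\delta,\qquad \dot\chi\dot\delta=-\tfrac\beta2\sin\chi\sin\delta .
\]
It follows that $\ell=2\sin\delta/\dot\chi$ is a positive constant, and $r=\ell e^{\iota\chi}$ satisfies (\ref{refmotion}).

Evaluating at the instant when $\chi=0$ gives $\ell=2\sin\vartheta/\dot\vartheta$, with $\vartheta$ and $\dot\vartheta$ taken at $\tau/2$. Hence $d\ell/d\tau=\cos\vartheta+\beta\ell^2/8$. Squaring and using $4\sin^2\vartheta=\ell^2(\alpha+\beta\cos\vartheta)$, we find
\[
\tau(\ell;\alpha,\beta)=\int_0^\ell\Big(1-\frac{\alpha y^2}{4}+\frac{\beta^2y^4}{64}\Big)^{-1/2}dy .
\]
At $(\alpha,\beta)=(2,1)$, this gives $\partial_\alpha\tau=\ell^3/24+O(\ell^5)$ and $\partial_\beta\tau=-\ell^5/320+O(\ell^7)$.

Both graphs consist of three paths between two nodes. Orient the paths alike. Suitable phases $t_a$ exist if the three path sums of $\tau(\ell_e;\alpha,\beta)$ agree, which is a system of two equations. At $(\alpha,\beta)=(2,1)$, take the solution with shifts $(3\varepsilon,3\varepsilon)$ on the first path, $(2\varepsilon,4\varepsilon)$ on the second, and $(6\varepsilon)$ or $(\varepsilon,5\varepsilon)$ on the third. Subtract the first sum from the other two. The Jacobian determinant with respect to $(\alpha,\beta)$ is then $-\varepsilon^8/7680$ times
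\[
\begin{vmatrix}18&570\\162&7290\end{vmatrix}=38880\quad\text{or}\quad
\begin{vmatrix}18&570\\72&2640\end{vmatrix}=6480,
\]
up to $O(\varepsilon^{10})$. For small $\varepsilon$, the implicit function theorem gives a solution for every length vector in an open set. That set contains algebraically independent vectors.
\end{proof}

Whether these motions can occur inside $G$ depends on how flexible the parts are. We call a quotient with crossing edges $Q$ \emph{loose} if
\begin{equation}\label{loose}
\rho(E[X])+|Q[X]|\leq2|X|-2\quad\text{for all }\emptyset\neq X\subseteq V .
\end{equation}
By Theorem \ref{thm:laman}, this is a purely combinatorial condition. We can now state our main result.

\begin{theorem}\label{thm:global}
The planar framework $(G,p)$ is globally flock rigid for every generic $p$ if and only if $G$ has no quotient $K_2$ or $K_3$ and no loose quotient $K_4^-$ or $K_{2,3}$.
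\end{theorem}

\begin{proof}
\emph{Sufficiency.} Suppose $G$ has no quotient $K_2$ or $K_3$, $p$ is generic, and $q(t)$ is a non-flocking equal-speed motion with $\phi(q(t))=\phi(p)$. Choose a time at which the number of active edges is largest. By continuity, the active set is constant nearby and the speed is positive. After reparametrizing to unit speed, we have a reflecting motion of the active quotient $H$, with $r_e=q_e$ and distinct $x_e=|p_e|^2$. We show that $H$ is a loose $K_4^-$ or $K_{2,3}$.

First, $H$ is simple. Indeed, for a cycle of length two, (\ref{degrees}) gives $g=0$ and a nonzero constant $B_C$. Then $\Delta(0)=0$, so $\Delta=\lambda$, which is excluded.

Second, $H$ has cycle rank at most two. Otherwise, take three fundamental cycles $C_1,C_2,C_3$ of a spanning tree of $H$. The cycle rank of an edge set in $G$ is at most its cycle rank in $H$. So $C_1\cup C_2$ is independent, and Lemma \ref{lem:count} applies. By part (ii), used with the non-tree edge of $C_3$, the lengths on $C_1\cup C_2\cup C_3$ are algebraically dependent. This set is therefore dependent, and it contains a $K_4$ of $G$. The nodes of this $K_4$ lie in distinct parts. Two of its triangles are then cycles of $H$ with algebraically independent lengths and zero offsets, contradicting Lemma \ref{lem:count}(i).

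A connected bridgeless graph of cycle rank at most two is a cycle, two cycles sharing a node, or three paths between two nodes. Since $H$ is simple and has no quotient $K_3$, it consists of three paths of lengths $(1,2,2)$ or $(2,2,2)$. Thus $H$ is $K_4^-$ or $K_{2,3}$, and $Q$ is independent. With suitable orientations, its three cycles have offsets $o_1$, $o_2$, and $o_1-o_2$. By Lemma \ref{lem:count}(i), these are nonzero, and their squared moduli are algebraic over the lengths on $Q$.

Every nonzero flow on $H$ with values in $\{0,\pm1\}$ is one of the three cycles. Consequently:
\begin{itemize}
\item[($*$)] If a cycle of $G$ meets $Q$, the sum of the oriented vectors $r_e$ over its crossing edges is nonzero.
\end{itemize}
In particular, $Q$ is a forest in $G$.

Fix a configuration $q$ of the reflecting motion. No minimal dependent set $D$ meets $Q$. Indeed, by Lemma \ref{lem:generic}, the rows $D$ of $R(q)$ have rank $2|V(D)|-3$. The velocities on $V(D)$ are thus those of a rigid body. If one edge of $D$ were active, the angular velocity would be nonzero and all edges of $D$ would be active. This is impossible because $Q$ is independent. Hence there is a basis $Q\cup E'$ in which $E'$ is a maximal independent subset of $E\setminus Q$. Define
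\[
\mathcal Y=\{y\in\mathbb C^n: y_e=0\text{ for all }e\in Q\}.
\]

We claim that the rows $E'$ of $R(q)$ are independent on $\mathcal Y$. For $f\in E'$, take a derivation $\partial$ of $\mathbb R$ that sends $|q_f|^2$ to one and the other squared lengths of the basis to zero. Extend it to $\mathbb C$ by $\partial\iota=0$. It annihilates $|o_1|^2$, $|o_2|^2$, and $|o_1-o_2|^2$. It also annihilates $o_2/o_1$, which is algebraic over these numbers. Thus $\partial o_j=\kappa o_j$ for $j=1,2$, with $\kappa$ purely imaginary.

Put $y=\partial q-\kappa q$. On $E'$, the vector $2R(q)y$ is the $f$th unit vector. The $y_e$, $e\in Q$, sum to zero around every cycle of $H$. We can therefore subtract a constant on each part to obtain $y\in\mathcal Y$, without changing $y_e$ on $E\setminus Q$. This proves the claim.

The rows $E'$ span the rows $E\setminus Q$, so restriction to $\mathcal Y$ is injective on their span. The rows $E[X]\setminus Q$ thus have rank $\rho(E[X]\setminus Q)$ on $\mathcal Y$. They depend only on $y|_X$ modulo translations. Since $Q$ is a forest,
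\[
\rho(E[X]\setminus Q)\leq2(|X|-|Q[X]|)-2 ,
\]
and (\ref{loose}) follows.

\emph{Necessity.} The quotients $K_2$ and $K_3$ are covered by Theorem \ref{thm:local}. Let $H$ be a loose quotient $K_4^-$ or $K_{2,3}$, and take the reflecting motion of Lemma \ref{lem:elastica}. Its offsets are nonzero by Lemma \ref{lem:count}(i), so ($*$) holds for the vectors $r_e=r_e(0)$. Extend $Q$ to a basis $Q\cup E'$ with $E'\cap Q=\emptyset$. Then (\ref{loose}) gives
\[
|E'[X]|+2|Q[X]|\leq2|X|-2 .
\]
Hence $(V,Q)$ is a forest, say with $n'$ trees, and any $h$ of these trees span at most $2h-2$ edges of $E'$. The set
\[
\mathcal A=\{q: q_e=r_e\text{ for all }e\in Q\}
\]
is an affine space of real dimension $2n'$ parallel to $\mathcal Y$.

By Theorem \ref{thm:nw}, $E'$ splits into two forests after $Q$ is contracted. Take $\nu_e=1$ on one forest and $\nu_e=\iota$ on the other. The forms $y\mapsto\langle\nu_e,y_e\rangle$, $e\in E'$, are then independent on $\mathcal Y$. So the set $\mathcal N$ of tuples of unit vectors $(\nu_e)$ with this property is open and nonempty. It follows that
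\[
\Sigma=\{(q,\nu)\in\mathcal A\times\mathcal N:\langle\nu_e,q_e\rangle=0\text{ for all }e\in E'\}
\]
is a semialgebraic set of dimension $2n'$.

Consider a nonempty piece of $\Sigma$ on which $\{e\in E':q_e=0\}$ equals a given $F\neq\emptyset$. Let $b$ be the size of a spanning forest of $F$. By ($*$), no cycle of $F\cup Q$ meets $Q$. Hence $q$ lies in an affine subspace of dimension $2n'-2b$. For $e\notin F$, $\nu_e$ is determined by $q$ up to sign. Theorem \ref{thm:laman} gives $|F|<2b$, so the piece has dimension less than $2n'$.

There is therefore $(q,\nu)\in\Sigma$ with $q_e$ a nonzero real multiple of $\iota\nu_e$ for all $e\in E'$. Since $\iota\mathcal Y=\mathcal Y$, the map $q\mapsto(|q_e|^2)_{e\in E'}$ is a submersion on $\mathcal A$ at this point. We can thus perturb $q$ within $\mathcal A$ to make all squared lengths on $Q\cup E'$ algebraically independent. By Lemma \ref{lem:generic}, $\phi(q)=\phi(p)$ for a generic $p$. Starting at $q$, translate each part $a$ with velocity $u_a(t)$. This is a non-flocking equal-speed motion.
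\end{proof}

\begin{corollary}\label{cor:examples}
A generic planar framework is globally flock rigid if $G$ is 3-edge-connected. The same holds if all degrees of $G$ are even and $K_3$ is not a quotient. In particular, $4n/3$ edges suffice when $n\geq9$ is a multiple of three.
\end{corollary}

\begin{proof}
Quotients inherit 3-edge-connectivity and even degrees. All four obstructions have a node of degree at most two, and all except $K_3$ have a node of odd degree. For the last claim, double every edge of a cycle on $n/3$ nodes and subdivide every resulting edge once.
\end{proof}

\begin{corollary}
Let $(G,p^*)$ be globally flock rigid. Suppose $\dot p(t)$ is bounded and uniformly continuous on $[0,\infty)$, $\phi(p(t))\to\phi(p^*)$, and $|\dot p_i|-|\dot p_j|\to0$ for all $i,j$. Then $\dot p_i-\dot p_j\to0$ for all $i,j$.
\end{corollary}

\begin{proof}
Suppose $|\dot p_i(t_h)-\dot p_j(t_h)|\geq\varepsilon>0$ with $t_h\to\infty$. By the Arzel\`a--Ascoli theorem, suitable translates of $p(t_h+\cdot)$ have a subsequence converging in $C^1[0,1]$. The limit is a non-flocking equal-speed motion with edge function $\phi(p^*)$, a contradiction.
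\end{proof}

\begin{remark}
The conditions of Theorems \ref{thm:local} and \ref{thm:global} differ. Subdivide all edges of $K_4$ once. This graph is generically flock rigid. Take a node of degree three, each of its three neighbors, and the remaining hexagon as the five parts. The quotient is $K_{2,3}$. It is loose because $G$ with $Q$ doubled is a union of two spanning trees. In the loose case, Theorem \ref{thm:global} asserts failure for some generic $p$, not necessarily for all.
\end{remark}

\begin{remark}
Several ingredients above are known. Equation (\ref{lax}) is a form of the Lax representation in \cite{Adler,Bor}. The module $\mathcal Z_a$ follows the polynomial Killing field method of finite-gap theory; see \cite{Veselov} for a single closed chain. The paths in Lemma \ref{lem:elastica} are Euler elasticae, whose link with bicycle motion appears in \cite{Ardentov}. Condition (\ref{loose}) is modeled on the direction--length count of \cite{Servatius}, and the treatment of zero-length edges adapts the direction network method of \cite{Whiteley,Streinu}.
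\end{remark}

\section{Flock Rigidity in Space}

Equal-speed motions and flock rigidity are defined in the same way in $\mathbb R^3$, where ordinary rigidity takes $3n-6$ edges.

\begin{theorem}\label{thm:space}
Every generic flock rigid framework in $\mathbb R^3$ has at least $2n-2$ edges. For every $n\geq6$, there is a graph with $2n+3$ edges that is flock rigid at every generic configuration in $\mathbb R^3$.
\end{theorem}

\begin{proof}
Let $m\leq2n-3$. Among the partitions of $V$ into $h\geq2$ parts with at most $2h-3$ crossing edges, choose one with $h$ least. Any $h'$ parts with $2\leq h'<h$ span at most $2h'-3$ crossing edges, since otherwise they could be merged. By Theorem \ref{thm:laman}, the contracted graph is independent in the plane.

Consider the equations $\langle p_e,u_b-u_a\rangle=0$ on the crossing edges, with one unit vector per part. At the solution where every $u_a$ points vertically upward, their Jacobian has full row rank if the agents of each part share one generic horizontal position. It therefore has full row rank at every generic $p$. The nearby solutions form a manifold of dimension at least three, whereas the trivial ones have dimension two. A nearby nontrivial solution extends smoothly in $p$ by the implicit function theorem. Integrating it gives a non-flocking motion.

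For the upper bound, join $i$ to $i+1$ and $i+2$ modulo $n$, and add $(1,4)$, $(2,5)$, and $(3,6)$. Let $u$ be a unit flex at a generic $p$. Agents $1,\dots,6$ span a chain of tetrahedra sharing faces, so their velocities are those of a rigid body. A nonzero angular velocity would place them on a circular cylinder. Such six-point configurations have dimension at most $5+12<18$, so they are not generic. Hence $u_1=\dots=u_6=:w$.

Suppose $u$ is nontrivial, and let $j\leq n$ be the largest index with $u_j\neq w$. For $7\leq i\leq j$, the edges to $i-1$ and $i-2$ confine $u_i$ to the intersection of a line with the unit sphere. Thus $u_5,\dots,u_j$ are algebraic over $\mathbb K=\mathbb Q(p_5,\dots,p_j,w)$.

If $u_i\neq w$, every neighbor of $i$ with velocity $w$ lies on the plane $\pi_i$ through $p_i$ normal to $u_i-w$. So $\pi_j$ contains $p_j,p_{j+1},p_{j+2}$, and by genericity it misses $p_{j-1}$. Hence $u_{j-1}\neq w$ and $\pi_{j-1}\neq\pi_j$. Now $p_{j+1}$ lies on the line $\pi_{j-1}\cap\pi_j$, and $p_{j+2}$ lies on $\pi_j$. Since $w$ contributes at most two parameters, the six coordinates of these two points have transcendence degree at most $2+1+2$ over $\mathbb Q(p_5,\dots,p_j)$. This contradicts genericity, and Lemma \ref{lem:flex} completes the proof.
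\end{proof}

\section{Flocking and Target Enclosure Control}

We return to (\ref{model}) and show that, when the headings start close together, it is enough for $G$ to be bridgeless. Agent $n$ is a leader or a target with $v_n=s(t)$. We assume $s$ is Lipschitz, bounded, and bounded below by a positive constant, and that $|\omega_n|\leq\gamma$. Each follower knows $s(t)$. It measures the positions of its neighbors in its own frame, together with their range rates.

Let $z=\frac12(\phi(p)-\phi(p^*))$. Define $P,N\in\mathbb R^{m\times(n-1)}$ by
\[
P_{ei}=\langle p_i-p_j,u_i\rangle,\qquad N_{ei}=\langle p_i-p_j,\iota u_i\rangle
\]
when $e$ joins follower $i$ to node $j$, with all other entries zero. The control law is
\begin{equation}\label{law}
\begin{gathered}
v_i=s-k_a(P^\top z)_i,\qquad \omega_i=-k_\omega\,\mathrm{sgn}(\sigma_i),\\
\sigma=N^\top(\dot z+k_bz).
\end{gathered}
\end{equation}
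Follower $i$ can compute it from $s$ and its own measurements. The gradient term comes from \cite{Krick}, and the signum term follows \cite{CaoRen,Khaledyan}. For the analysis, let $\psi_i=\theta_i-\theta_n$, and let $\eta$ be $\|\psi\|$ plus the distance from $p$ to the set of translates of $p^*$.

\begin{theorem}\label{thm:control}
Let $G$ be bridgeless, $p^*$ generic, $k_a>0$, $k_b>k_a\|R(p^*)\|^2$, and $k_\omega>\gamma$. There are $\varepsilon,c_1,c_2>0$ such that every Filippov solution of (\ref{model}), (\ref{law}) with $\eta(0)\leq\varepsilon$ satisfies $\eta(t)\leq c_1\eta(0)$ and
\[
\|z(t)\|+\max_i|\dot p_i(t)-\dot p_n(t)|\leq c_1\eta(0)e^{-c_2t}
\]
for all $t\geq0$.
\end{theorem}

\begin{proof}
We work in a region where $\eta$ is small. All constants are uniform there, and $c$ denotes various positive ones.

At $\eta=0$, we have $(Nw)_e=\langle p_i-p_j,\iota u_n\rangle(w_i-w_j)$, where $w_n=0$. At most one edge is parallel to $u_n$, and the other edges connect $G$. So $N$ is injective, and compactness in $u_n$ gives $N^\top N\geq cI$ in the region. Since $\phi$ has constant rank near $p^*$, $z$ is within $O(\|z\|^2)$ of the range of $R(p)$. Thus $\|R(p)^\top z\|\geq c\|z\|$. The blocks of $R(p)^\top z$ sum to zero, so the follower blocks satisfy
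\begin{equation}\label{coercive}
\|P^\top z\|^2+\|N^\top z\|^2\geq c\|z\|^2 .
\end{equation}

Using $u_i-u_n=\iota\psi_iu_i+O(\psi_i^2)$ and $M=sN^\top N$, we obtain
\begin{align}
\dot z&=-k_aPP^\top z+sN\psi+O(\|\psi\|^2),\label{zdot}\\
\sigma&=M\psi+N^\top(k_bI-k_aPP^\top)z+O(\|\psi\|^2).\label{sigma}
\end{align}
The remainders are smooth in $(p,\theta_n,s,\psi)$, and these variables have bounded derivatives. Hence $\dot\sigma=M\dot\psi+O(\|z\|+\|\psi\|)$ almost everywhere. Also, $\sigma_i\dot\psi_i\leq-(k_\omega-\gamma)|\sigma_i|$. For $W=\frac12\sigma^\top M^{-1}\sigma$, it follows that
\[
\dot W\leq-(k_\omega-\gamma)\|\sigma\|_1+O(\eta\|\sigma\|)\leq-c\sqrt W .
\]
Thus $\sigma$ vanishes in finite time and, in particular, decays exponentially.

From (\ref{sigma}), $\|\psi\|=O(\|\sigma\|+\|z\|)$. Let $\Gamma$ be the orthogonal projector onto the range of $N$. Eliminating $\psi$ from (\ref{zdot}) gives
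\[
\dot z=-k_b\Gamma z-k_a(I-\Gamma)PP^\top z+O(\|\sigma\|+\|z\|^2).
\]
Therefore,
\begin{align*}
z^\top\dot z\leq{}&-\big(k_b-\tfrac{k_a}{2}\|P\|^2\big)\|\Gamma z\|^2-\tfrac{k_a}{2}\|P^\top z\|^2\\
&+O(\|z\|\|\sigma\|+\|z\|^3).
\end{align*}
We have $\|P\|\leq\|R(p)\|$ and $\|N^\top z\|\leq\|N\|\|\Gamma z\|$. So (\ref{coercive}) yields $z^\top\dot z\leq-c\|z\|^2+O(\|z\|\|\sigma\|)$.

Consequently $z$, $\psi$, and $\dot p_i-\dot p_n$ are $O(\eta(0)e^{-ct})$ while the solution stays in the region. Integrating the last estimate gives $\eta(t)=O(\eta(0))$. For small $\varepsilon$, the solution never leaves the region.
\end{proof}

\begin{remark}
Agent $n$ takes no part in (\ref{law}), so it may be a noncooperating target whose speed is known. If $p_n^*$ is interior to the convex hull of the followers and $\eta(0)$ is small, the target stays enclosed. No communication is needed when $s$ is a known constant. If $G$ is rigid, the shape converges to that of $p^*$. Otherwise, it converges to a nearby shape with the prescribed edge lengths.
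\end{remark}

\section{Conclusion}

For agents with a common speed, distance constraints can force flocking on graphs that are far from rigid. We characterized these graphs in the plane, both from a generic configuration and from all configurations with generic edge lengths. The first property takes exactly $\lceil6n/5\rceil$ edges for $n\geq4$. We did not determine the least edge count for the second property, and in space we obtained bounds rather than a characterization. The control law is local, and the effect of a persistent speed mismatch on a flexible formation remains to be studied.

\end{document}
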